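# Sharp growth of optimal feedback controls in deterministic mean field games with a state-dependent control matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic mean field games with dynamics $\dot\gamma=A(t,\gamma)+B(t,\gamma)\alpha$, control cost $|\alpha|^p/p$, and state costs with growth of order $p$. The coefficients are Lipschitz in the state and $B$ is bounded. Optimal feedback controls are known to grow at most linearly when $B$ does not depend on the state. We show that they are $O(|x|\log^2|x|)$ if $B$ has bounded derivatives up to order two and its columns, together with their first Lie brackets, uniformly span the state space. This order is attained already in dimension one. In this class, a growth bound on the drift guarantees linear growth of the feedback exactly when that bound is $O(|x|/\log^2|x|)$. When brackets of length three are needed, the growth can be exponential. These results determine how large the control sets of the approximating finite mean field games must be in the worst case.

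**AMS-Subject Classification:** 49N80, 49N60, 91A16, 93B27, 65M99.

## 1. Introduction

Mean field games (MFGs), due to Lasry and Lions [11] and to Huang, Malhamé, and Caines [9], model Nash equilibria in large populations of similar players. In the deterministic case, an equilibrium is a probability measure on paths that is concentrated on the solutions of an optimal control problem. We are interested in players whose dynamics is
$$\dot\gamma(s)=A(s,\gamma(s))+B(s,\gamma(s))\alpha(s),\tag{1.1}$$
with state in $\mathbb R^d$ and control in $\mathbb R^r$.

Hadikhanloo and Silva [7] approximate such games by finite MFGs when $\dot\gamma=\alpha$. Gianatti and Silva [5] treat (1.1) with costs that are globally Lipschitz in the state. Gianatti, Silva, and Zorkot [6] allow costs of polynomial growth, but require that $B$ be independent of the state. Their scheme rests on the estimate
$$|\alpha(s)|\le C(1+|\gamma(s)|)\tag{1.2}$$
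for optimal controls, which they deduce from a polynomial bound on the local Lipschitz constant of the value function [6, Proposition 3.1].

In this work we ask what becomes of (1.2) when polynomial costs and a state-dependent matrix are present together. A player starting at $x$ may travel a distance of order $|x|$, so Grönwall's lemma only gives the bound $e^{C(1+|x|)}$. For the control cost $|a|^p/p$, with any $p>1$, and a bounded matrix $B$, we obtain the following answer.

- Suppose that $B$ has bounded derivatives up to order two and that its columns and their first brackets uniformly span $\mathbb R^d$. If the drift is Lipschitz in the state and of size $\Lambda(|x|)$, then the feedback is $O\big(|x|+\Lambda(|x|)\log^2|x|\big)$ (Theorem 3.1).
- Whenever this bound is superlinear, it is attained by a scalar problem with $1/2\le B\le1$ (Theorem 5.1). In particular, (1.2) can fail for a uniformly invertible $B$.
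- If brackets of length three are needed, exponential growth can occur, even with a bounded and autonomous Lipschitz drift (Theorem 5.2).

Sarychev and Torres [13] give conditions for an individual optimal control of a control-affine system to be bounded. The regularity of the corresponding value functions is studied in [1, 4], and MFGs with a degenerate state-dependent matrix in [12]. To our knowledge, the growth rate in the state has not been determined before. The closest phenomenon we know of was found by Khanin, Khmelev, and Sobolevskii [10]. For Lagrangians $|v|^p/p-U(t,x)$, with $U$ and $\nabla U$ bounded, they show that minimizers with a free end on a time interval of length $T$ have speed $O(\log^{2/p}T)$, and that this is sharp. Our estimate on long intervals and our first example are analogues of their result.

The main difficulty here lies in the short intervals. We sum the mean oscillations of the speed over dyadic time scales, in the spirit of the logarithmic inequality of [3]. There are about $|x|$ scales to cross before Grönwall's lemma becomes useful, so nearly all of them must contribute only $O(1)$, although the drift is neither bounded nor differentiable. We use the classical time changes of the calculus of variations (see [2]) and repair their endpoints with small loops. As in [1], finitely many linear conditions remove the first order effect of these loops. The idea of absorbing an endpoint error by variations on longer intervals comes from the regularity theory of sub-Riemannian geodesics (see [8]).

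Section 2 states the assumptions and the exponential bound. Section 3 contains the main estimate, which Section 4 applies to the finite MFG approximation. Section 5 presents the two examples.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure on $\mathbb R$, and $\langle\varphi\rangle_I$ for the mean of $\varphi$ over an interval $I$. The space $\mathcal P_1(\mathbb R^d)$ of probability measures with finite first moment carries the Wasserstein distance. The columns of $B$ are $B_1,\dots,B_r$, and $[B_i,B_j]=D_xB_j\,B_i-D_xB_i\,B_j$. A *gauge* is a nondecreasing function $\Lambda\colon[1,\infty[\to[1,\infty[$ such that $\Lambda(1)=1$ and $\Lambda(\rho)/\rho$ is nonincreasing.

Fix $T>0$ and $p\in]1,\infty[$. Our assumptions are the following.

**(H1)** The functions $f\colon[0,T]\times\mathbb R^d\times\mathcal P_1(\mathbb R^d)\to\mathbb R$ and $g\colon\mathbb R^d\times\mathcal P_1(\mathbb R^d)\to\mathbb R$ are continuous. There is $C_0>0$ such that, for all $t,\mu,x,y$ and for $\Psi=f(t,\cdot,\mu),\ g(\cdot,\mu)$,
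$$-C_0\le\Psi(x)\le C_0(1+|x|)^p,\qquad|\Psi(x)-\Psi(y)|\le C_0(1+|x|+|y|)^{p-1}|x-y|.$$

**(H2)** The functions $A$ and $B$ are continuous on $[0,T]\times\mathbb R^d$ and Lipschitz in $x$, uniformly in $t$. The function $B$ is bounded, and $|A(t,x)|\le C_0\Lambda(1+|x|)$ for a gauge $\Lambda$.

**(H3)** The function $B$ is of class $C^2$ in $(t,x)$, with bounded first and second derivatives, and there is $c_B>0$ such that
$$\sum_i|\nu\cdot B_i(t,x)|+\sum_{i<j}|\nu\cdot[B_i,B_j](t,x)|\ge c_B|\nu|\qquad\text{for all }t,\ x,\ \nu.$$

The last inequality in (H2) is no restriction when $\Lambda(\rho)=\rho$. The spanning condition in (H3) holds for uniformly invertible matrices, for the Grushin-type matrix $\operatorname{diag}(1,\sin x_1)$, and for the unicycle $B_1=(\cos x_3,\sin x_3,0)$, $B_2=(0,0,1)$. The letters $C,c$ denote positive constants that depend only on $p,d,r,T$ and on the constants in these assumptions.

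Given $m\in C([0,T];\mathcal P_1(\mathbb R^d))$ and $(t,x)\in[0,T[\times\mathbb R^d$, a typical player minimizes
$$\mathcal J^{t,x}[m](\alpha)=\int_t^T\Big(\frac{|\alpha(s)|^p}{p}+f(s,\gamma(s),m(s))\Big)ds+g(\gamma(T),m(T))$$
over $\alpha\in L^p([t,T];\mathbb R^r)$, where $\gamma$ solves (1.1) with $\gamma(t)=x$. The infimum is denoted by $v[m](t,x)$. A *Lagrangian equilibrium* with initial distribution $m_0$ is a probability measure on $C([0,T];\mathbb R^d)$ whose time marginals form such a curve $m$, with $m(0)=m_0$, and which is concentrated on optimal trajectories for $m$.

We will use the elementary inequalities
$$c(|a|+|b|)^{p-2}|b|^2\le|a+b|^p-|a|^p-p|a|^{p-2}a\cdot b\le C(|a|+|b|)^{p-2}|b|^2.\tag{2.1}$$

**Proposition 2.1.** *Under (H1) and (H2), an optimal pair $(\gamma,\alpha)$ exists for every $(t,x,m)$. With $R=1+|x|$, every optimal pair satisfies*
$$\|\gamma\|_\infty\le CR,\qquad\langle|\alpha|^p\rangle_{[t,T]}\le CR^p,\qquad\|\alpha\|_\infty\le e^{CR}.$$

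*Proof.* Weak convergence of controls in $L^p$ implies uniform convergence of the trajectories, so the direct method gives existence. Comparison with the null control gives $\|\alpha\|_{L^p}\le CR$. Since $B$ is bounded, any control with $L^1$ norm $O(R)$ keeps the state in a ball of radius $O(R)$. On this ball, $f$ and $g$ are $CR^{p-1}$-Lipschitz.

The trajectory of the null control is within $C\|\alpha\|_{L^1}$ of $\gamma$. Hence $\|\alpha\|_{L^p}^p\le CR^{p-1}\|\alpha\|_{L^1}$, and Hölder's inequality gives the second bound. Finally, replacing $\alpha$ by $0$ on a measurable set $E$ moves the trajectory by at most $e^{CR}\int_E|\alpha|$, by Grönwall's lemma. Thus $\int_E|\alpha|^p\le e^{CR}\int_E|\alpha|$ for every $E$, which gives the third bound. ∎

## 3. The optimal controls of a typical player and their growth

**Theorem 3.1.** *Assume (H1)–(H3). There is $C_{\rm b}>0$, independent of $(t,x,m)$, such that, with*
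$$G(\rho)=C_{\rm b}\big(\rho+\Lambda(\rho)\log^2\rho\big),$$
*every optimal pair satisfies $\|\alpha\|_\infty\le G(1+|x|)$ and*
$$|\alpha(s)|\le G(1+|\gamma(s)|)\qquad\text{for a.e. }s\in[t,T].$$
*In particular, (1.2) holds if $\Lambda(\rho)=O(\rho/\log^2\rho)$.*

The second bound follows from the first one at Lebesgue points, because the restriction of an optimal pair to $[s,T]$ is optimal. To prove the first one, fix an optimal pair and set
$$R=1+|x|,\qquad\Lambda=\Lambda(R)\le R,\qquad V=\|\alpha\|_\infty\le e^{CR}.$$
We may suppose that $V\ge C_1R$, and we will work on intervals of length at most $\tau_*\le1$. The small constant $\tau_*$ and the large constant $C_1$ are chosen at the end, and the constants in the lemmas do not depend on them. All curves below stay in a ball of radius $CR$. There, $|A|\le C\Lambda$ and $f$ is $CV^{p-1}$-Lipschitz.

We begin with two lemmas on endpoints. Let $J=[s_0,s_1]\subset[t,T]$ satisfy $\lambda:=V|J|\le1$. Let $\zeta$ be a trajectory on $J$ of a control $\beta$, with $|\beta|\le3V$ and $|\zeta(s_0)|\le\|\gamma\|_\infty+1$. A bar denotes evaluation at $(s_1,\zeta(s_1))$.

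For a Lipschitz function $w\colon J\to\mathbb R^r$ with $w(s_0)=0$, let $\zeta+\eta_w$ be the trajectory of $\beta+\dot w$ issued from $\zeta(s_0)$. Define
$$L(w)=\eta^1(s_1),\qquad Q(w)=\sum_{i,j}\overline{D_xB_j\,B_i}\int_Jw_i\dot w_j,$$
where
$$\dot\eta^1=\sum_i\beta_iD_xB_i(s,\zeta)\eta^1+B(s,\zeta)\dot w,\qquad\eta^1(s_0)=0.$$
The map $L$ is linear and involves no derivative of $A$.

**Lemma 3.1.** *With $\delta=\|\dot w\|_{L^1}$, the following hold:*

1. $\|\eta_w\|_\infty\le C\delta$ *and* $\|\eta_w\|_{L^1}\le C(\|w\|_{L^1}+|J|\delta^2)$.
2. $|L(w)-\overline B\,w(s_1)|\le CV\|w\|_{L^1}$.
3. $|\eta_w(s_1)-L(w)-Q(w)|\le C(\|w\|_{L^1}+\lambda\delta^2+\delta^3)$.

*Proof.* Write $\eta=\eta_w$. From $|\dot\eta|\le CV|\eta|+C|\dot w|$ we get $\|\eta\|_\infty\le C\delta$. Since $|\dot\zeta|\le CV$, the functions $B(s,\zeta(s))$ and $D_xB_i(s,\zeta(s))$ are $CV$-Lipschitz. Thus $u=\eta-B(s,\zeta)w$ satisfies $|\dot u|\le CV(|u|+|w|)+C\delta|\dot w|$, and
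$$\|\eta-B(\cdot,\zeta)w\|_\infty\le C(V\|w\|_{L^1}+\delta^2).\tag{3.1}$$
This proves (1). For $\eta^1$, the same computation has no term $\delta|\dot w|$, and it gives (2).

Set $\eta^2=\eta-\eta^1$. Taylor's formula, (3.1), and $V\|w\|_{L^1}\le\lambda\delta$ yield
$$\dot\eta^2=\sum_i\beta_iD_xB_i(s,\zeta)\eta^2+\sum_{i,j}\overline{D_xB_j\,B_i}\,w_i\dot w_j+O\big(|\eta|+V\delta^2+(\lambda\delta+\delta^2)|\dot w|\big).$$
By (1), the integral of the last term is $O(\varrho)$, where $\varrho=\|w\|_{L^1}+\lambda\delta^2+\delta^3$. Hence $\|\eta^2\|_\infty\le C(\delta^2+\varrho)$, so the integral of the first term is also $O(\varrho)$. This proves (3). ∎

Set $S(\beta,J)=\{s\in J:|\beta(s)|\le V/16\}$. If $K\le V$ and $|u|\le CK$, then (2.1) gives
$$\int_J\big(|\beta+u|^p-|\beta|^p\big)\le p\int_J|\beta|^{p-2}\beta\cdot u+CV^{p-2}K^2|J|+CK^p|S(\beta,J)|.\tag{3.2}$$
The last term is needed only when $p<2$.

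**Lemma 3.2.** *There is $c_0\in]0,1[$ with the following property. If $\lambda\le c_0$, $1/c_0\le K\le V$, and $|z|\le K^2|J|^2$, then there is $u$, with $|u|\le CK$, such that $\beta+u$ steers $\zeta(s_0)$ to $\zeta(s_1)+z$ and*
$$\int_J\big(|\beta+u|^p-|\beta|^p\big)\le CV^{p-2}K^2|J|+CK^p|S(\beta,J)|.$$
*The new trajectory stays within $CK|J|$ of $\zeta$.*

*Proof.* Set $h=|J|$ and $\ell(w)=\int_J|\beta|^{p-2}\beta\cdot\dot w$, and note that $Kh\le\lambda$. To each pair $i<j$ assign $N=2d+3$ subintervals of $J$, all disjoint and of length at least $ch$. On the $n$-th one, take scalar functions $\phi_n,\psi_n$ that vanish at its endpoints, have derivatives bounded by $C/h$, and satisfy $\int\phi_n\dot\psi_n=1$. Extend them by zero. Since $N>2(d+1)$, there is a unit vector $\kappa\in\mathbb R^N$ such that
$$\phi^{ij}=\sum_n\kappa_n\phi_n\mathbf e_i\qquad\text{and}\qquad\psi^{ij}=\sum_n\kappa_n\psi_n\mathbf e_j$$
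both lie in the kernels of $L$ and $\ell$.

By (H3), every $y\in\mathbb R^d$ can be written as $y=\overline B\,b+\sum_{i<j}b_{ij}\overline{[B_i,B_j]}$, with coefficients that are linear in $y$ and bounded by $C|y|$. For $|y|\le2K^2h^2$, define
$$w_y(s)=\frac{s-s_0}{h}\,b+\sum_{i<j}|b_{ij}|^{1/2}\big(\phi^{ij}(s)+\operatorname{sgn}(b_{ij})\psi^{ij}(s)\big).$$
This function depends continuously on $y$ in $W^{1,\infty}$, and $|\dot w_y|\le CK$. Lemma 3.1(2), applied to its affine part, and a direct computation give
$$L(w_y)=\overline B\,b+O(\lambda K^2h^2),\qquad Q(w_y)=\sum_{i<j}b_{ij}\overline{[B_i,B_j]}+O(K^3h^3).$$
By Lemma 3.1(3), if $c_0$ is small, then
$$|\eta_{w_y}(s_1)-y|\le C(K^{-1}+\lambda)K^2h^2\le K^2h^2.$$
Thus $y\mapsto y+z-\eta_{w_y}(s_1)$ maps the closed ball of radius $2K^2h^2$ into itself. By Brouwer's theorem it has a fixed point $y$, and we take $u=\dot w_y$. The cost estimate follows from (3.2), since $|\ell(w_y)|\le CV^{p-1}|b|\le CV^{p-2}K^2h$. The last assertion follows from Lemma 3.1(1). ∎

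For an interval $I\subset[t,T]$, set
$$\omega(I)=V^{1-p}\Big\langle\big||\alpha|^p-\langle|\alpha|^p\rangle_I\big|\Big\rangle_I.$$
We call $I$ *fast* if $\langle|\alpha|^p\rangle_I\ge V^p/4$. In that case, Chebyshev's inequality gives
$$|\{s\in I:|\alpha(s)|\le V/8\}|\le8|I|\,\omega(I)/V.\tag{3.3}$$

**Lemma 3.3.** *Let $I$ be a fast interval of length $\tau\le\tau_*$. If $\tau_*$ is small enough and $C_1$ is large enough, the following hold:*

1. *If $V\tau>c_0$, then $\omega(I)\le C(\sqrt{\Lambda V}+V\tau)$.*
2. *If $V\tau\le c_0$, then $\omega(I)\le C\Lambda$ and $\omega(I)\le e^{CR}\tau$.*

*Proof.* Write $I=[s_0,s_1]$ and $\omega=\omega(I)$. Let $\nu$ be the sign of $|\alpha|^p-\langle|\alpha|^p\rangle_I$, and set $\chi=(\nu-\langle\nu\rangle_I)/2$. Then $|\chi|\le1$, $\int_I\chi=0$, and $\int_I|\alpha|^p\chi=\tau V^{p-1}\omega/2$. For $0<K\le V/2$, define a time change of $I$ and a new control by
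$$\sigma(s)=s+\frac KV\int_{s_0}^s\chi,\qquad\beta(\sigma(s))=\frac{\alpha(s)}{\dot\sigma(s)}.$$
We have $|\sigma(s)-s|\le K\tau/V$ and $|\beta|\le2V$. Since $\int_I|\beta|^p=\int_I|\alpha|^p\dot\sigma^{1-p}$,
$$\int_I\big(|\beta|^p-|\alpha|^p\big)\le V^{p-2}K\tau\,(CK-c\,\omega).\tag{3.4}$$
Moreover, (3.3) gives $|S(\beta,I)|\le C\tau\omega/V$.

(1) Define $y$ by $y(\sigma(s))=\gamma(s)$. This curve agrees with $\gamma$ at the endpoints of $I$, and
$$\|y-\gamma\|_\infty\le CK\tau,\qquad|\dot y-A(\cdot,y)-B(\cdot,y)\beta|\le C(\Lambda+K\tau).$$
Split $I$ into pieces of equal length $h$, with $c_0/2\le Vh\le c_0$. On each piece, the trajectory of $\beta$ that starts on $y$ stays within $C(\Lambda+K\tau)h$ of $y$. This is at most $K^2h^2$ if we take
$$K=C_2(\sqrt{\Lambda V}+V\tau)$$
with $C_2\ge1/c_0$ large enough. The ratio $K/V$ is as small as we wish when $\tau_*$ and $1/C_1$ are small.

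Apply Lemma 3.2 on each piece. We obtain a trajectory that joins $\gamma(s_0)$ to $\gamma(s_1)$ and stays within $CK\tau$ of $\gamma$. The integral of $f$ changes by at most $CV^{p-1}K\tau^2\le CV^{p-2}K^2\tau$. Optimality, (3.4), and Lemma 3.2 now give
$$0\le V^{p-2}K\tau\Big(CK-c\,\omega+C(K/V)^{p-1}\omega\Big).\tag{3.5}$$
Hence $\omega\le CK$.

(2) This time, define $y$ by
$$y(\sigma(s))=\gamma(s)+\int_s^{\sigma(s)}A(u,\gamma(u))\,du.$$
Again $y$ agrees with $\gamma$ at the endpoints of $I$. Writing $\sigma=\sigma(s)$, we have
$$\dot y(\sigma)=A(\sigma,\gamma(\sigma))+B(s,\gamma(s))\beta(\sigma),$$
$$|y(\sigma)-\gamma(\sigma)|\le CK\tau,\qquad|y(\sigma)-\gamma(s)|+|\sigma-s|\le C\Lambda K\tau/V.$$
Therefore $|\dot y-A(\cdot,y)-B(\cdot,y)\beta|\le C\Lambda K\tau$. The trajectory of $\beta$ issued from $\gamma(s_0)$ thus stays within $CK\tau$ of $\gamma$ and misses $\gamma(s_1)$ by at most $C\Lambda K\tau^2$. For $K=C_2\Lambda$, with $C_2$ large enough, Lemma 3.2 applies on $I$. We obtain (3.5) again, and so $\omega\le C\Lambda$.

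Alternatively, we can leave the endpoint uncorrected and use $\alpha$ after $s_1$. By Grönwall's lemma, the state costs then change by at most $e^{CR}K\tau^2$. Combining this with (3.4), dividing by $K\tau$, and letting $K\to0$, we get $V^{p-2}\omega\le e^{CR}\tau$. Since $1\le V\le e^{CR}$, the last bound follows. ∎

Summing the bound $C\Lambda$ over about $R$ scales would only give a growth of order $R\Lambda$. The next result shows that this bound is needed at few scales.

**Lemma 3.4.** *Let $I_0\supset I_1\supset\cdots$ be fast intervals of lengths $\tau_k=2^{-k}\tau_0$, with $V\tau_0\le c_0$. If $C_1$ is large enough, then $\omega(I_k)\le C$ for all but at most $C\log^2V$ indices $k$.*

*Proof.* Let $L$ be the linear map associated with $J=I_0$ and $(\zeta,\beta)=(\gamma,\alpha)$. Let $\mathcal W_k$ be the set of $1$-Lipschitz functions $w\colon I_0\to\mathbb R^r$ that vanish outside the interior of $I_k$. Let $Z_k$ be the convex hull of the unit ball of $\mathbb R^d$ and of the sets $\tau_j^{-2}L(\mathcal W_j)$, $j\le k$. The sets $Z_k$ are symmetric and increasing. By Lemma 3.1(2), they lie in a ball of radius $CV$.

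Set $n=\lceil\log_2V\rceil$, and call $k$ *good* if $k\ge n$ and $Z_k\subset2Z_{k-n}$. If $z\in Z_k\setminus2Z_{k-n}$, then $\frac34z+\frac14Z_{k-n}$ is contained in $Z_k$ and is disjoint from $Z_{k-n}$. In that case,
$$\operatorname{vol}(Z_k)\ge(1+4^{-d})\operatorname{vol}(Z_{k-n}).$$
This can happen at most $C\log V$ times in each residue class modulo $n$. So at most $C\log^2V$ indices are not good.

Let $k$ be good, write $\tau=\tau_k$, and take $w\in\mathcal W_k$. There are $w_j\in\mathcal W_j$ and $\mu_j\ge0$, with $\sum_j\mu_j\le2$, such that
$$\widetilde w=\sum_{j\le k-n}\mu_j(\tau/\tau_j)^2w_j\qquad\text{satisfies}\qquad|L(w-\widetilde w)|\le2\tau^2.$$
The function $\widetilde w$ is $2$-Lipschitz, its $L^1$ norm is at most $2\tau^2$, and its total variation is at most $2\tau/V$.

Set $\beta=\alpha+\frac d{ds}(w-\widetilde w)$. Let $\zeta^-$ and $\zeta^+$ be the trajectories of $\beta$ that agree with $\gamma$ at the left and at the right endpoint of $I_0$, respectively. By Lemma 3.1, $\|\zeta^--\gamma\|_\infty\le C\tau$, $\|\zeta^--\gamma\|_{L^1}\le C\tau^2$, and $\zeta^-$ misses $\gamma$ at the right endpoint by at most $C\tau^2$. Grönwall's lemma then gives $\|\zeta^+-\zeta^-\|_\infty\le C\tau^2$.

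We can therefore pass from $\zeta^-$ to $\zeta^+$ during $I_k$, by Lemma 3.2 with $K$ equal to a large constant. The resulting trajectory has the same endpoints as $\gamma$ on $I_0$, and the integral of $f$ changes by at most $CV^{p-1}\tau^2\le CV^{p-2}\tau$.

The control cost changes in three steps. The addition of $\dot w$ is estimated by (3.2) on $I_k$. The perturbation due to $\widetilde w$ costs at most $CV^{p-1}$ times its total variation, that is, $CV^{p-2}\tau$. The final correction is estimated by Lemma 3.2. Since $|\beta-\alpha|\le3\le V/16$, inequality (3.3) bounds the measures of both $S(\alpha,I_k)$ and $S(\beta,I_k)$. With $q=|\alpha|^{p-2}\alpha$, optimality gives
$$-\int_{I_k}q\cdot\dot w\le CV^{p-2}\tau+C\tau\,\omega(I_k)/V.$$
The supremum of the left-hand side over $\mathcal W_k$ is at least $\frac12\int_{I_k}|q-\langle q\rangle_{I_k}|$. Also, $|\alpha|^p=|q|^{p/(p-1)}$ is a $CV$-Lipschitz function of $q$ on the ball of radius $V^{p-1}$. It follows that $\omega(I_k)\le C+CV^{1-p}\omega(I_k)$, which proves the lemma because $V\ge C_1$. ∎

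*Proof of Theorem 3.1.* Split $[t,T]$ into $\lceil T/\tau_*\rceil$ equal intervals. By Proposition 2.1, the mean of $|\alpha|^p$ on each of them is less than $V^p/2$, provided that $C_1$ is large in terms of $\tau_*$.

Choose a Lebesgue point of $|\alpha|^p$ where its value exceeds $3V^p/4$. Starting from the interval that contains it, bisect repeatedly to obtain intervals $I_0\supset I_1\supset\cdots$ that shrink to this point. Set $E_k=\langle|\alpha|^p\rangle_{I_k}$, and let $k_0$ be the last index with $E_{k_0}<V^p/2$. Since $E_{k_0}\ge E_{k_0+1}/2$, every $I_k$ with $k\ge k_0$ is fast. From $|E_{k+1}-E_k|\le2V^{p-1}\omega(I_k)$ we get
$$V\le8\sum_{k\ge k_0}\omega(I_k).$$

At most $C\log V$ indices satisfy $V|I_k|>c_0$. By Lemma 3.3(1), they contribute at most $C\sqrt{\Lambda V}\log V+C\tau_*V$. Apply Lemma 3.4 to the remaining intervals. By Lemma 3.3(2), the exceptional indices contribute at most $C\Lambda\log^2V$, and the others at most $\sum_k\min\{C,e^{CR}2^{-k}\}\le CR$. Altogether,
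$$V\le C\big(\sqrt{\Lambda V}\log V+\tau_*V+\Lambda\log^2V+R\big).$$

Fix $\tau_*$ small and then $C_1$ large. Young's inequality gives $V\le C(R+\Lambda\log^2V)$. As $\Lambda\le R$ and $\log^2V\le C\sqrt V$, this implies $V\le CR^2$. Substituting this bound in the logarithm yields $V\le C(R+\Lambda\log^2R)$. ∎

## 4. The finite mean field game approximation

We now apply Theorem 3.1 to the scheme of [5, 6], which requires one more assumption.

**(H4)** The measure $m_0$ is supported in $\{|x|\le C^*\}$. Moreover, $r\le d$, and the first $r$ rows of $B(t,x)$ form an invertible matrix for every $(t,x)$.

Fix $\widehat C>0$, $\varepsilon>0$, $\Delta t=T/N_t$, and $\Delta x\le\Delta t$. Set $t_k=k\Delta t$, let $(\psi_y)$ be the $\mathbb Q_1$ basis on $\Delta x\,\mathbb Z^d$, and write
$$\Phi(k,x,a)=x+\Delta t\big(A(t_k,x)+B(t_k,x)a\big).$$
Let $\mathcal A_k(x)$ be the finite set of controls $a$, with $|a|\le\widehat C$, for which the first $r$ coordinates of $\Phi(k,x,a)$ belong to $\Delta x\,\mathbb Z$.

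The initial law is the image of $m_0$ under a nearest point projection onto the grid. Given marginals $M=(M_k)$, a player at $(k,x)$ draws $a$ from a law $\pi$ on $\mathcal A_k(x)$, moves to $y$ with probability $\psi_y(\Phi(k,x,a))$, and pays
$$\Delta t\Big(\frac{|a|^p}p+f(t_k,x,M_k)\Big)+\varepsilon\sum_{a'}\pi(a')\log\pi(a').$$
The final cost is $g(\cdot,M_{N_t})$. We call $M$ an equilibrium if it is the sequence of marginals of the optimal chain.

**Theorem 4.1.** *Assume (H1)–(H4), and let $\widehat C>G(1+C^*)$. Suppose that $\Delta t_n$, $\Delta x_n/\Delta t_n$, and $\varepsilon_n|\log\Delta x_n|/\Delta t_n$ tend to zero. Then the finite game has an equilibrium for all large $n$. The laws $\xi^n$ of the piecewise affine interpolations of the equilibrium chains are narrowly relatively compact, and all their accumulation points are Lagrangian equilibria.*

*Proof.* We use a compactness argument, as in [5, 6]. By the discrete Grönwall lemma, all admissible paths are uniformly bounded and uniformly Lipschitz. The matrix in (H4) has a bounded inverse on the region that they visit. Fix $C'\in]G(1+C^*),\widehat C[$. For large $n$, every control of norm at most $C'$ is within $O(\Delta x_n/\Delta t_n)$ of $\mathcal A_k(x)$.

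The entropy makes the optimal policy unique and continuous in $M$, so Brouwer's theorem gives an equilibrium. Compactness follows from Prokhorov's theorem. Let $\xi^n\to\xi$ along a subsequence. The marginals then converge, uniformly in time, to the marginals $m$ of $\xi$.

View the controls along a discrete path as a step function $a$. The jumps to the grid add up to $O(\Delta x_n/\Delta t_n)$. Hence the path is uniformly $o(1)$-close to the trajectory of $a$ with the same initial point $x$, and its cost without entropy is $\mathcal J^{0,x}[m](a)+o(1)$. The entropy terms add up to $O(\varepsilon_n|\log\Delta x_n|/\Delta t_n)=o(1)$.

For large $n$, Theorem 3.1 shows that an optimal control $\alpha$ for $m$ from an initial grid point $x$ is bounded by $C'$. At step $k$, play an admissible control nearest to $\langle\alpha\rangle_{[t_k,t_{k+1}]}$. The primitives of the resulting step functions are uniformly $o(1)$-close to that of $\alpha$, and hence so are the trajectories. By Jensen's inequality, this policy costs at most $v[m](0,x)+o(1)$, uniformly in $x$. Consequently, for the equilibrium chain,
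$$\mathbb E\big[\mathcal J^{0,\gamma(0)}[m](a)-v[m](0,\gamma(0))\big]\to0.$$

Equip the controls bounded by $\widehat C$ with the weak-$*$ topology. Along a further subsequence, the joint laws of $(\gamma,a)$ converge to a measure concentrated on solutions of (1.1). The integrand above is nonnegative and lower semicontinuous, since $v[m](0,\cdot)$ is an infimum of continuous functions. It therefore vanishes almost everywhere for the limit measure, and $\xi$ is a Lagrangian equilibrium. ∎

**Remark 4.1.** For any $\widehat C$, and without (H3), the same argument shows that accumulation points are concentrated on trajectories with controls bounded by $\widehat C$. Under (H4), a trajectory determines its control. Both examples below satisfy (H4) when $m_0$ is a Dirac mass, so their lower bounds are also lower bounds on any $\widehat C$ for which the scheme converges to an equilibrium.

## 5. Examples

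In both examples, $p>1$ is arbitrary, $T=1$, $f=0$, and $g$ does not depend on the distribution of the players.

### 5.1. Example 1

**Theorem 5.1.** *Let $\Lambda$ be a gauge that is not $O(\rho/\log^2\rho)$. There are data with $d=r=1$ that satisfy (H1)–(H3), with $A$ smooth and $B=B(x)\in[1/2,1]$ smooth, and there are points $x_n$ with $|x_n|\to\infty$, such that the optimal control $\alpha_n$ from $(0,x_n)$ is unique and*
$$\|\alpha_n\|_\infty\ge c\,\Lambda(|x_n|)\log^2|x_n|,\qquad\|\alpha_n\|_\infty/|x_n|\to\infty.$$

*Proof.* We will construct a smooth function $\phi\colon\mathbb R\to[1,2]$, with bounded first and second derivatives, and a smooth drift $\widetilde A$. We work with the problem
$$\dot y=F(t,y)+\alpha,\qquad F(t,y)=\widetilde A(t,y)\phi(y),\qquad\text{final cost }|y|^p/p.$$
The bi-Lipschitz change of variable $x=\int_0^y1/\phi$ turns it into (1.1), with $A(t,x)=\widetilde A(t,y)$ and $B(x)=1/\phi(y)$.

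*Step 1: an extremal with a large control.* Fix a smooth, nonconstant, $1$-periodic function $S$ with values in $[0,1]$ that vanishes near the integers, and set $M=(p-1)/\int_0^1(S')^2$. Let $\theta>0$ be small. The constants below do not depend on $\theta$ until it is fixed in Step 3. For large $R$ with $\Lambda(R)\log^2R\ge R$, set
$$u_0=\Big\lceil\theta^{-1}\sqrt{R/\Lambda(R)}\Big\rceil,\qquad u_1=u_0+\Big\lfloor\frac\theta2\log R\Big\rfloor,\qquad u(t)=u_0+\theta\log\frac1t,\qquad\lambda=\frac R{u_0^2}.$$
Define $t_1$ by $u(t_1)=u_1$. Then $t_1\ge R^{-1/2}$, $\theta^2\Lambda(R)/4\le\lambda\le\theta^2\Lambda(R)$, and $1\le\theta u\le3\log R$ on $[t_1,1]$. On this interval, set
$$P=1+S(u^2),\qquad Q=-Mu^{-2}S'(u^2).$$
On $[0,t_1]$, set $P=1$ and $Q=0$. These functions are smooth, $Q\dot P\ge0$, and $|PQ|\le C\theta^2\le1/2$. Define $\alpha_*$, $y_*$, and $a$ by
$$(p-1)\dot\alpha_*=-Q\dot P\,\alpha_*,\qquad\dot y_*=\frac{\alpha_*}{1-PQ},\qquad\alpha_*(1)=-y_*(1)=R,\qquad a=Q\dot y_*.$$
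The function $\alpha_*$ is nonincreasing and constant on $[0,t_1]$, and $|\dot\alpha_*|\le C\theta\alpha_*/t$. On $[t_1,1]$,
$$\log\frac{\alpha_*}R=\frac M{p-1}\int_{u_0^2}^{u^2}S'(z)^2\,\frac{dz}z=\log\frac{u^2}{u_0^2}+O(1).$$
Thus, on that interval,
$$c\lambda u^2\le\alpha_*\le C\lambda u^2,\qquad|a|\le C\lambda.\tag{5.1}$$
In particular, $\alpha_*(t)\le CR(1+\log(1/t))^2$. Hence the increasing function $y_*$ takes its values in $[-C_3R,-R]$ for some constant $C_3$.

Define $\phi$ on the range of $y_*$ by $\phi(y_*(t))=P(t)$. For $t\ge t_1$, set $\kappa(t)=\theta u/(t\alpha_*)$. We have $|\dot P|+|\ddot y_*|/\dot y_*\le C\theta u/t$ and $|\ddot P|\le C(\theta u/t)^2$. Therefore
$$|\phi'(y_*)|\le C\kappa,\qquad|\phi''(y_*)|\le C\kappa^2,\qquad\kappa\le3R^{-1/2}\log R\le1.\tag{5.2}$$

*Step 2: the data.* Choose $R_n\uparrow\infty$ with $\Lambda(R_n)\log^2R_n/R_n\to\infty$, and perform Step 1 for each $R_n$. Set $\phi=1$ outside the ranges of the resulting curves, and
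$$\widetilde A(t,y)=\sum_na_n(t)\chi(y/R_n).$$
Here $\chi$ is a smooth cutoff equal to $1$ on $[-C_3-1,-1/2]$ and supported in $[-C_3-2,-1/4]$. If $(R_n)$ grows fast enough, the supports are disjoint, and (H1)–(H3) hold with constants independent of the sequence. By Proposition 2.1, we can also ensure that optimal trajectories starting in the $n$-th support never reach the next one.

Fix $n$ and omit it from the notation. By construction, $y_*$ is the trajectory of $\alpha_*$, and $q=\alpha_*^{p-1}$ solves
$$\dot q=-q\,\partial_yF(t,y_*),\qquad q(1)=R^{p-1}.\tag{5.3}$$

*Step 3: global optimality.* Let $(y,\alpha)$ be an optimal pair from $y_*(0)$, and set
$$\eta=y-y_*,\qquad\varrho=F(t,y)-F(t,y_*)-\partial_yF(t,y_*)\eta.$$
For $t\le t_1$, the first $n$ terms of $\widetilde A$ vanish, so $\varrho=0$. For $t\ge t_1$, we claim that
$$|\varrho|\le C\lambda\min\{\kappa^2\eta^2,\kappa|\eta|\}.\tag{5.4}$$
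Suppose first that $\kappa|\eta|\le c$ for a small constant $c$, so that $|\eta|\le ct\alpha_*(t)$. Then the cutoff equals $1$ between $y(t)$ and $y_*(t)$. Each point of this segment either has the form $y_*(t')$ with $t'\in[t/2,2t]$, or lies where $\phi$ is constant. Taylor's formula and (5.2) give (5.4). If $\kappa|\eta|>c$, then (5.4) follows from $|F|\le C\lambda$ along both trajectories and $|\partial_yF(t,y_*)|\le C\lambda\kappa$.

Now set
$$D=\frac{|\alpha-\alpha_*|}{\alpha_*},\qquad E=\frac{|\eta|}{t\alpha_*},\qquad\bar p=\min\{p,2\},\qquad\Psi(z)=\min\{z^2,z^{\bar p}\}.$$
Since $\kappa|\eta|=\theta uE$, estimates (5.1) and (5.4) give $|\varrho|\le C\theta\alpha_*\Psi(E)$. By (5.3), $\frac d{dt}(q\eta)=q(\alpha-\alpha_*+\varrho)$. The convexity of the final cost and (2.1) then yield
$$0\ge\mathcal J(\alpha)-\mathcal J(\alpha_*)\ge c\int_0^1\alpha_*^p\Psi(D)-C\theta\int_0^1\alpha_*^p\Psi(E).\tag{5.5}$$

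We bound the last integral by a Hardy inequality. We have $|\dot\eta|\le\alpha_*D+C\theta t^{-1}|\eta|\mathbf 1_{\{t\ge t_1\}}$ and $|\dot\alpha_*|\le C\theta\alpha_*/t$. Grönwall's lemma gives
$$E(t)\le\mathcal HD(t):=\int_0^1z^{-C\theta}D(zt)\,dz.$$
Since $\alpha_*$ is nonincreasing, Minkowski's inequality shows that the norm of $\mathcal H$ on $L^k(\alpha_*^p\,dt)$ is at most $\int_0^1z^{-C\theta-1/k}dz$. For $k\in\{\bar p,2\}$, this is bounded uniformly for small $\theta$. Splitting $D$ according to whether $D\le1$, and using $\Psi(z_1+z_2)\le4(z_1^2+z_2^{\bar p})$, we get
$$\int_0^1\alpha_*^p\Psi(E)\le C\int_0^1\alpha_*^p\Psi(D).$$

Fix $\theta$ small enough. Then (5.5) forces $D=0$, so $\alpha_*$ is the unique optimal control. Finally, $\alpha_*(0)\ge c\lambda u_1^2\ge c\,\Lambda(R)\log^2R$, and the initial point has norm comparable to $R$. ∎

Together with Theorem 3.1, this shows that (1.2) holds for all data satisfying (H1)–(H3) with a given gauge if and only if $\Lambda(\rho)=O(\rho/\log^2\rho)$. The drift above oscillates in time more and more rapidly as $|x|$ grows. We do not decide whether the logarithmic factor is needed for autonomous drifts.

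### 5.2. Example 2

For $j\in\{1,2\}$, take $g(x)=|x|^p/p$ and consider the system in $\mathbb R^3$
$$\dot\gamma_1=\alpha_1,\qquad\dot\gamma_2=\alpha_2,\qquad\dot\gamma_3=|\sin\gamma_1|^j+\alpha_2\big(\sin\gamma_3+\sin^{j+1}\gamma_1\big).\tag{5.6}$$
It is modelled on the example in [1, Section 2], with an additional term $\alpha_2\sin\gamma_3$ that amplifies errors exponentially. Assumptions (H1) and (H2) hold with $\Lambda\equiv1$. For $j=1$,
$$[B_1,B_2]=\sin(2x_1)\,\mathbf e_3,\qquad[B_1,[B_1,B_2]]=2\cos(2x_1)\,\mathbf e_3,$$
so the brackets of length at most three uniformly span $\mathbb R^3$. For $j=2$, the dynamics is analytic.

**Theorem 5.2.** *For all large $R$, every optimal control of (5.6) from the point $(e^{-R/(j+1)},-2R,0)$ at time $0$ satisfies $\|\alpha\|_\infty\ge e^{cR}$.*

*Proof.* Set $\delta=e^{-R/(j+1)}$ and $W=\delta^{-1/(p+1)}$. Consider the control with $\alpha_2\equiv R$ and $\alpha_1=-W\mathbf 1_{[0,\delta/W]}$. Its trajectory ends at $(0,-R,z)$, where $0\le z\le2e^R\delta^{j+1}/W=2/W$. For large $R$, its cost is at most
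$$\frac{2R^p}p+CW^{p-1}\delta+CR^{p-2}W^{-2}\le\frac{2R^p}p+\frac1W.$$

Let $(\gamma,\alpha)$ be optimal, and suppose that $V:=R+\|\alpha\|_\infty\le W^{1/5}$. Apply (2.1) to the running cost at $(0,R)$ and to the final cost at $(0,-R,0)$. The linear terms cancel, because $\gamma_2(1)=-2R+\int_0^1\alpha_2$. The coefficients of the quadratic terms are at least $c/V$. Hence
$$\|\alpha-(0,R)\|_{L^2}+|\gamma_3(1)|\le C\sqrt{V/W}\le CW^{-2/5}.\tag{5.7}$$
In particular, $V|\gamma_1|\le1/2$ for large $R$, so that
$$b:=|\sin\gamma_1|^j+\alpha_2\sin^{j+1}\gamma_1\ge\tfrac12|\sin\gamma_1|^j\ge0.$$

By comparison, $\gamma_3\ge0$, and $\gamma_3$ cannot go below $\pi$ after reaching it. Thus (5.7) implies $\gamma_3<\pi$. The function $Z=2\tan(\gamma_3/2)$ satisfies $\dot Z\ge\alpha_2Z+b$ and $Z(0)=0$. For $s\le\delta/(2V)$ we have $b(s)\ge c\delta^j$ and, by (5.7), $\int_s^1\alpha_2\ge R-1$. Therefore
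$$Z(1)\ge c\,e^R\delta^{j+1}/V\ge cW^{-1/5}.$$
This contradicts (5.7) for large $R$. Hence $V>W^{1/5}$, which proves the result. ∎

The exponential bound in Proposition 2.1 is therefore sharp, and (H3) cannot be weakened by admitting brackets of length three.
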